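# Which Trajectory-Wise Rewards Admit Provably Efficient Offline Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) from one score per trajectory is known to be sample efficient when the score is the sum of hidden step rewards. Many scores are not sums. We determine how the sample complexity depends on the scoring rule, for every pass/fail rule and every smooth increasing rule. The answer is governed by one integer, the *width* $k$. It is the least window length for which the score is a sum of terms that each involve $k$ consecutive steps, after a change of scale or modulo two. For $k\ge2$, finding an $\epsilon$-optimal policy takes $\Theta((C/\epsilon)^k\log M)$ trajectories, where $C$ is the single-policy concentrability, $M$ is the size of the model classes, and the rule and the number of actions are fixed. For pass/fail rules, the lower bound is exponential in $k$ even when $C$ and $\epsilon$ are absolute constants. We also prove a converse to the sum-form model. At horizon $H\ge3$, a continuous rule that treats all steps alike is either an increasing function of a sum, or has the worst possible sample complexity $\Theta((C/\epsilon)^H\log M)$.

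## I. Introduction

The theory of RL usually assumes that a reward is recorded after every action. Logged data often carry only one score per episode, such as whether a proof was accepted or how a drive was rated. Xu, Wang, Zou and Liang [1] gave the first offline algorithm with a guarantee for such *trajectory-wise rewards*. Later work [2], [3] showed that the usual coverage condition of offline RL is enough. The data must visit the state-action pairs of a good policy, but need not contain its trajectories.

These guarantees model the score as a sum of step rewards. Yet a proof is accepted only if all of its steps are valid, a drive may be rated by its worst moment, and a test may be passed by a majority of correct answers. Ren and Xie [3] describe such scores by a known rule applied to hidden step rewards. They prove that the all-success rule needs $\Omega(2^H)$ trajectories, and they give a sufficient condition for efficient learning. This leaves the basic question open.

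*For which scoring rules can one score per trajectory replace step-wise rewards, and how much data do the other rules need?*

### A. Main Contributions

We assign to each rule an integer $k\in\{1,\dots,H\}$, its width, which can be read from the rule without reference to an MDP. The sum has width one. We show that a pessimistic algorithm learns every rule of width $k\ge2$ at the rate $N^{-1/k}$ from $N$ trajectories, under state-action coverage alone (Theorem 1).

Our main result is that this exponent is optimal for each individual pass/fail rule and each smooth increasing rule (Theorem 2). The dependence on coverage and on the size of the reward class is optimal as well. A sequence of pass/fail rules therefore has polynomial sample complexity if and only if its width is bounded. Majority and all other nonconstant thresholds have width $H$.

We then show that the sum form of [1] is necessary among continuous symmetric rules (Theorem 3). Any such rule that is not an increasing function of a sum has minimax rate $N^{-1/H}$. This result assumes neither smoothness nor monotonicity.

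### B. Related Works

**Trajectory-Wise Reward RL.** Sum-form feedback was studied online in [4], [5] and offline in [1]. Jia, Rakhlin and Xie [2] proved a change of trajectory measure inequality for sums. They use the fact that the past and future of a Markov trajectory are independent given the present state, and our upper bound builds on this idea. Ren and Xie [3] obtained matching bounds for sums. We do not improve these results for width one.

Beyond sums, [6] studies logistic trajectory feedback online. For preference feedback, [7] shows that per-step coverage is insufficient when trajectory rewards are unrestricted. The closest work is [3], whose formulation we adopt. Its positive result for nonlinear rules requires a Bellman recursion and two coefficients that depend on the data distribution. Its exponential lower bound concerns one rule. Our lower bound has worse numerical constants for that rule, but applies to all rules in the classes above and identifies the exponents of $C$ and $1/\epsilon$.

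**Offline RL.** We use single-policy concentrability [8] and pessimism over a confidence set [9], [10]. The algorithmic principle is standard.

**Additive Representations.** The rectangles below are a one-sided, windowed form of the Reidemeister condition of measurement theory [11]. We use Debreu's representation theorem [12]. The differential identity in Appendix F is the classical test for an interaction that a change of scale can remove [13].

## II. Preliminary and Problem Formulation

### A. Episodic Markov Decision Process

We consider a finite state space of arbitrary size, at most $A$ actions, and horizon $H\ge2$. The dynamics are $P=(P_0,\dots,P_{H-1})$, with $s_1\sim P_0$ and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $s_{H+1}$ is a fixed terminal state. Policies may be randomized and may depend on past states and actions. We write $d_h^\pi(s,a)$ and $d_h^\pi(s)$ for the occupancy probabilities of $\pi$ at step $h$.

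### B. Trajectory-Wise Reward and Offline RL

Step $h$ produces a hidden reward $r_h(s_h,a_h)$ in a set $\mathcal X$. Let $r(\tau)\in\mathcal X^H$ be the word formed by these rewards. A known *scoring rule* $\sigma:\mathcal X^H\to[0,1]$ gives the trajectory the score $\sigma(r(\tau))$. Define
$$V^\pi=\mathbb E_\pi[\sigma(r(\tau))],\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'}V^{\pi'}-V^\pi .$$
The sum-form model is $\sigma(x)=H^{-1}\sum_hx_h$.

The dataset $\mathcal D$ contains $N$ independent pairs $(\tau,Y)$. Each $\tau$ is generated by a Markov behavior policy $\mu$, which may be unknown. The label $Y\in[0,1]$ satisfies $\mathbb E[Y\mid\tau]=\sigma(r(\tau))$. The learner is given classes $\mathcal R\ni r$ and $\mathcal P\ni P$, each of size at most $M$.

A policy $\pi$ is *$C$-covered* if $d_h^\pi(s,a)\le C\,d_h^\mu(s,a)$ for all $h,s,a$. The *sample complexity* $N^*=N^*(\sigma,A,C,M,\epsilon)$ is the least $N$ for which some learner achieves $\mathrm{SubOpt}\le\epsilon$ with probability at least $0.9$ on every such problem that has a $C$-covered optimal policy.

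### C. Width of a Scoring Rule

A function $F$ from $\mathcal X^H$ to an abelian group is a *$k$-window sum* if
$$F(x)=\sum_{h=1}^{H-k+1}f_h(x_h,\dots,x_{h+k-1})$$
for some functions $f_h$.

**Definition 1 (Width).** A rule $\sigma$ is *$k$-additive with distortion $\kappa\ge1$* if one of the following holds.

1. $G\circ\sigma$ is a real $k$-window sum, for some $G$ satisfying $|a-b|\le|G(a)-G(b)|\le\kappa|a-b|$ on the range of $\sigma$.
2. $\sigma$ is $\{0,1\}$-valued and is a $k$-window sum modulo 2. In this case $\kappa=1$.

The *width* of $\sigma$ is the least $k$ for which it is $k$-additive with some distortion.

Every rule is $H$-additive with $\kappa=1$. The next definition describes an obstruction to smaller width. Juxtaposition denotes concatenation of words.

**Definition 2 (Ambiguous pair).** A *rectangle of span* $k\in\{2,\dots,H\}$ is a tuple of words $(u,\bar u,w,v,\bar v)$ with
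$$|w|=k-2,\qquad |u|=|\bar u|\ge1,\qquad |v|=|\bar v|\ge1,\qquad |uwv|=H.$$
Its corners are $uwv$, $uw\bar v$, $\bar uwv$ and $\bar uw\bar v$. It forms an *ambiguous pair* with a rectangle $(u',\bar u',w',v',\bar v')$ of the same lengths if
$$\sigma(uw\bar v)=\sigma(u'w'\bar v'),\qquad \sigma(\bar uwv)=\sigma(\bar u'w'v'),\qquad \sigma(\bar uw\bar v)=\sigma(\bar u'w'\bar v'),\tag{1}$$
and the *gap* $\gamma=\sigma(uwv)-\max\{\sigma(u'w'v'),\,\sigma(uw\bar v)\}$ is positive.

**Notations.** We write $x_{i:j}=(x_i,\dots,x_j)$, which is empty if $j<i$. Total variation distance is denoted by $\mathrm{TV}$.

## III. Algorithm

The algorithm fits step rewards to the labels by least squares, as in [1], and then plans pessimistically. It does not use $k$, $\kappa$, $C$ or $\mu$. Fix $\delta\in(0,1)$ and let $\beta=\ln(2HM/\delta)$.

**Reward Redistribution.** With $L(r')=\sum_{(\tau,Y)\in\mathcal D}(\sigma(r'(\tau))-Y)^2$, set
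$$\widehat{\mathcal R}=\{r'\in\mathcal R: L(r')\le\min_{\mathcal R}L+\beta\}.\tag{2}$$

**Transition Estimation.** Let $\ell_h(P')$ be the negative log-likelihood of the observed states $s_{h+1}$ under $P'_h$. Set
$$\widehat{\mathcal P}=\{P'\in\mathcal P:\ell_h(P')\le\min_{\mathcal P}\ell_h+2\beta\ \text{ for }0\le h<H\}.\tag{3}$$

**Pessimistic Planning.** Let $V^\pi_{P',r'}$ be the value of $\pi$ in the model $(P',r')$.

> **Algorithm 1.** Compute (2) and (3). Return a policy $\hat\pi$ that maximizes
> $$\underline V^\pi=\min_{P'\in\widehat{\mathcal P},\ r'\in\widehat{\mathcal R}}V^\pi_{P',r'}.$$
> If $\widehat{\mathcal P}$ is empty, return any policy.

Our guarantees concern sample size. We make no claim about the running time of Algorithm 1.

## IV. Main Results

### A. The Width Determines the Sample Complexity

**Theorem 1.** Let $\sigma$ be $k$-additive with distortion $\kappa$. With probability at least $1-\delta$, every $C$-covered policy $\pi$ satisfies
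$$V^\pi-V^{\hat\pi}\le 2H\sqrt{\frac{C\beta}N}+\begin{cases}5\kappa H\sqrt{C\beta/N},&k=1,\\[4pt] \dfrac{2ACH}{k}\left(\dfrac{24\kappa^2H^2\beta}{N}\right)^{1/k},&k\ge2.\end{cases}$$

Width one thus gives the familiar rate $\sqrt{C/N}$. For larger widths, we prove a matching lower bound for each rule in three families.

* **(F1) Pass/fail rules.** The set $\mathcal X$ is arbitrary and $\sigma$ is $\{0,1\}$-valued.
* **(F2) Pass/fail rules with random steps.** The set $\mathcal X$ consists of all distributions on a finite outcome set $\mathcal O$. The rule is $\sigma(x)=\mathbb E\,\varphi(o_1,\dots,o_H)$, where $\varphi:\mathcal O^H\to\{0,1\}$ is arbitrary and the $o_h\sim x_h$ are independent.
* **(F3) Smooth increasing rules.** Here $\mathcal X=[0,1]$, and $\sigma$ is twice continuously differentiable with all first partial derivatives positive on $[0,1]^H$.

**Theorem 2.** Let $\sigma$ belong to (F1), (F2) or (F3) and have width $k\ge2$. There are $\gamma\in(0,1]$ and $\kappa\ge1$, depending only on $\sigma$, with the following property. For all $A\ge3$, $C\ge2$, $M\ge2$ and $0<\epsilon\le\gamma/16$ with $\gamma C/\epsilon\ge10^4$,
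$$\frac{\lfloor\log_2M\rfloor}{2}\left(\frac{\gamma\,C}{1050\,\Lambda\,\epsilon}\right)^{k}\ \le\ N^*\ \le\ 25\kappa^2H^2\ln(20HM)\left(\frac{4AH}{k}\cdot\frac C\epsilon\right)^{k},\tag{4}$$
where $\Lambda=\min\{k,\ln(\gamma C/\epsilon)\}$. In (F1) and (F2), $\gamma=\kappa=1$.

For fixed $\sigma$ and $A$, this says that
$$N^*=\Theta\big((C/\epsilon)^k\log M\big).$$
The lower bound holds even if $P$ and $\mu$ are known, all transitions after the initial state are deterministic, and the labels are noiseless.

This cost comes from the missing step rewards. If they were logged, we could discard every $r'$ that contradicts the log. With high probability, each remaining $r'$ would differ from $r$ on a trajectory of $\mu$ with probability at most $\beta/N$. It would then differ on a trajectory of a $C$-covered policy with probability at most $HC\beta/N$. Hence $O(H^2C\log(HM)/\epsilon^2)$ trajectories would suffice for every rule.

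**Discussion of Proof of Theorem 2.** The upper bound expresses the score of a target trajectory through trajectories that follow it for only $k$ steps and follow $\mu$ elsewhere. The lower bound has two parts. First, an inverse theorem shows that width $k$ forces an ambiguous pair of span $k$. Second, we build an MDP in which the optimal policy uses the corner $uwv$, while the data almost always show the other three corners. The optimal policy is spread over many parallel paths, and the same uninformative trajectories cover these paths at every step. This reuse keeps the base of the lower bound independent of $H$ and, up to the factor $\ln(\gamma C/\epsilon)$, of $k$.

For binary steps, the width is easy to compute. Write $\sigma$ as a multilinear polynomial over $\mathbb F_2$ in (F1), or $\varphi$ as a real multilinear polynomial in (F2). By Lemma 4 and the uniqueness of these polynomials, the width is the least $k$ such that each monomial fits in $k$ consecutive positions. For example, $x_1x_k$ has width $k$, so every exponent occurs.

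A symmetric polynomial of degree at least two has a monomial containing both $x_1$ and $x_H$. Thus every symmetric Boolean rule has width $H$, except for the constants, parity and its negation. This includes all-success, any-success and majority. With random steps, parity has width $H$ too. For all these rules and $A=3$, (4) determines $(N^*/\log M)^{1/H}$ up to a factor $O(\log(C/\epsilon))$, uniformly in $H$.

**Corollary 1.** Fix $A\ge3$. For each $H$, let $\sigma_H$ be a rule in (F1) or (F2) with width $k_H$.

1. $N^*$ is bounded by a polynomial in $H$, $C$, $1/\epsilon$ and $\log M$ if and only if $\sup_Hk_H<\infty$.
2. Fix $C\ge2$, $M\ge2$ and $\epsilon\le10^{-5}$. Then $N^*\ge8^{k_H}/2$ whenever $k_H\ge2$. Moreover, $N^*\le e^{o(H)}$ if and only if $k_H=o(H)$.
3. Suppose that one deterministic automaton with $n$ states computes every $\sigma_H$, as for a pass/fail reward machine [14]. Then either $k_H\le n^2+1$ for all $H$, or $k_H\ge H-O(1)$ along an infinite arithmetic progression.

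### B. Necessity of the Sum Form

A rule is *symmetric* if it is invariant under permutations of the steps.

**Theorem 3.** Let $H\ge3$, let $\mathcal X$ be a compact connected metric space, and let $\sigma$ be continuous and symmetric. At least one of the following holds.

1. There are a continuous $f:\mathcal X\to\mathbb R$ and a continuous strictly increasing $g$ such that
$$\sigma(x)=g\Big(\sum_{h=1}^Hf(x_h)\Big).$$
2. The conclusion of Theorem 2 holds with $k=H$, $\kappa=1$ and some $\gamma>0$. In particular, $N^*=\Theta((C/\epsilon)^H\log M)$.

If $g$ is bi-Lipschitz in the first case, Theorem 1 gives the rate $N^{-1/2}$. The exponent in the second case is the largest that any rule can have, because every rule is $H$-additive.

The minimum, maximum and product on $[0,1]^H$ fall in the second case with $\gamma=1$, since they restrict to all-success or any-success on $\{0,1\}^H$. Even a small departure from the sum has this effect. For $H\ge3$ and any $\lambda\in(0,1/2)$, the mean step reward minus $\lambda$ times the variance across steps has width $H$ (Appendix F).

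## V. Conclusion

For pass/fail rules and smooth increasing rules, the cost of learning offline from trajectory-wise rewards is set by the longest range over which step rewards interact. Among continuous symmetric rules, only transformed sums can avoid the rate $N^{-1/H}$. The sum-form assumption is therefore essential to guarantees based on state-action coverage alone. For other symmetric rules, one must record intermediate feedback, assume stronger coverage, or restrict the environment. The exact rates for sums with an irregular link $g$, and for real-valued rules outside the classes treated here, remain open.

## Appendix A. Proof Flow of Theorem 1

For $r'\in\mathcal R$, write $\Delta_{r'}(\tau)=\sigma(r'(\tau))-\sigma(r(\tau))$. The first lemma is standard and is proved in Appendix H.

**Lemma 1.** With probability at least $1-\delta$, we have $r\in\widehat{\mathcal R}$ and $P\in\widehat{\mathcal P}$, and all $r'\in\widehat{\mathcal R}$, $P'\in\widehat{\mathcal P}$ and $0\le h<H$ satisfy
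$$\mathbb E_\mu\Delta_{r'}^2\le6\beta/N,\qquad \mathbb E_\mu\mathrm{TV}(P_h,P'_h)^2\le4\beta/N.$$
For $h\ge1$, the kernels are evaluated at $(s_h,a_h)$.

The second lemma transfers the error from $\mu$ to $\pi$. It is proved in Appendix D.

**Lemma 2.** Let $\sigma$ be $k$-additive with distortion $\kappa$, let $\pi$ be $C$-covered, and let $\eta=\mathbb E_\mu\Delta_{r'}^2$. Then
$$\mathbb E_\pi|\Delta_{r'}|\le\begin{cases}2\kappa H\sqrt{C\eta},&k=1,\\ (2ACH/k)\,(4\kappa^2H^2\eta)^{1/k},&k\ge2.\end{cases}$$

On the event of Lemma 1, $V^{\hat\pi}\ge\underline V^{\hat\pi}\ge\underline V^\pi$. Let $(P',r')$ attain $\underline V^\pi$. Coupling the trajectories of $\pi$ under $P$ and $P'$ one transition at a time gives
$$V^\pi-V^{\hat\pi}\le V^\pi_{P,r}-V^\pi_{P',r'}\le\mathbb E_\pi|\Delta_{r'}|+\sum_{h=0}^{H-1}\mathbb E_\pi\mathrm{TV}(P_h,P'_h).$$
By Cauchy–Schwarz and coverage, each term of the sum is at most $\sqrt{4C\beta/N}$. Lemma 2 with $\eta\le6\beta/N$ bounds the first term. ∎

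## Appendix B. Proof Flow of Theorems 2 and 3

We use three lemmas, proved in Appendices E, F and G.

**Lemma 3.** If a rule has an ambiguous pair of span $k$ and gap $\gamma$, then the lower bound in (4) holds for the parameter ranges of Theorem 2.

**Lemma 4.** A rule in (F1), (F2) or (F3) of width $k\ge2$ has an ambiguous pair of span $k$. In (F1) and (F2), both the gap and the distortion can be taken to be 1. In (F1), the width is the least $k$ for which $\sigma$ is a $k$-window sum modulo 2. In (F2), it is the least $k$ for which $\varphi$ is a real $k$-window sum.

**Lemma 5.** Under the assumptions of Theorem 3, a rule with no ambiguous pair of span $H$ has the form in the first case of that theorem.

For the upper bound in (4), apply Theorem 1 with $\delta=0.1$, so that $\beta=\ln(20HM)$. Suppose that
$$N\ge24\kappa^2H^2\beta\,\big(4ACH/(k\epsilon)\big)^k.$$
Then the second term in Theorem 1 is at most $\epsilon/2$. Since $k\ge2$, we also have $N\ge16H^2C\beta/\epsilon^2$, so the first term is at most $\epsilon/2$. Rounding up gives the stated bound.

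Lemmas 3 and 4 now prove Theorem 2. Lemmas 3 and 5 prove Theorem 3, because the upper bound with $k=H$ and $\kappa=1$ applies to every rule. ∎

We record two facts for use below. Call a rectangle *masked* if
$$\sigma(\bar uwv)=\sigma(\bar uw\bar v)\qquad\text{and}\qquad\sigma(uwv)\ne\sigma(uw\bar v).$$

**Fact 1.** A masked rectangle yields an ambiguous pair of the same span, with gap $|\sigma(uwv)-\sigma(uw\bar v)|$.

To see this, exchange $v$ and $\bar v$ if necessary so that $\sigma(uwv)>\sigma(uw\bar v)$. Take $(u,\bar u,w,\bar v,\bar v)$ as the second rectangle.

**Fact 2.** A rule with an ambiguous pair of span $k$ has width at least $k$.

Otherwise the rule is $(k-1)$-additive. By Lemma 6(ii) in Appendix H and the injectivity of $G$, the scores of three corners then determine the fourth. The same is true modulo 2. So (1) forces $\sigma(uwv)=\sigma(u'w'v')$, which contradicts $\gamma>0$.

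## Appendix C. Proof of Corollary 1

1. For bounded width, Theorem 1 with $\kappa=1$ gives a polynomial bound. Conversely, fix $H$ with $k_H\ge2$. By (4), $N^*$ grows at least as $\epsilon^{-k_H}$ when $\epsilon\to0$. So $k_H$ is at most the degree of any polynomial bound.

2. Here $B=C/\epsilon\ge2\cdot10^5$, so $B/(1050\ln B)\ge8$. This gives the lower bound and the necessity of $k_H=o(H)$. The logarithm of the upper bound is $O(\log H+k_H\log(2H/k_H))$, also when $k_H=1$. This is $o(H)$ when $k_H=o(H)$.

3. Suppose that $k_H\ge n^2+2$ for some $H$. Appendix F gives a masked rectangle with $|w|\ge n^2$. Run the automaton on $uw$ and $\bar uw$ in parallel. The pair of states repeats while $w$ is read. Repeating the subword between the two occurrences preserves all four corner scores, and increases the span and the horizon by the same amount. Facts 1 and 2 finish the proof. ∎

## Appendix D. Proof of Lemma 2

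Write $\Delta=\Delta_{r'}$ and draw $\tau\sim\pi$. For each $1\le i<H$, draw two further objects, all independently given $\tau$:

* $\alpha_i$, the first $i$ state-action pairs of a trajectory of $\mu$ conditioned to be at $s_{i+1}$ at step $i+1$;
* $\omega_i$, the last $H-i$ state-action pairs of a trajectory of $\mu$ started from $s_{i+1}$ at step $i+1$.

Coverage makes the conditioning well defined. Let $\alpha_0$ and $\omega_H$ be empty. Define $\tau_{ij}$ as $\alpha_i$, followed by steps $i+1,\dots,j$ of $\tau$, followed by $\omega_j$.

**Step I.** We reduce the error on $\tau$ to errors on short windows. Let
$$I=\{(i,i+k):0\le i\le H-k\}\cup\{(i,i+k-1):1\le i\le H-k\},$$
so $|I|\le2H$. Apply Lemma 6(iii) to $G\circ\sigma$, once with the rewards $r$ and once with $r'$, and subtract. The bounds on $G$ give
$$|\Delta(\tau)|\le\kappa\sum_{(i,j)\in I}|\Delta(\tau_{ij})|.\tag{5}$$
Modulo 2, the same identity shows that $\Delta(\tau)\ne0$ forces some $|\Delta(\tau_{ij})|=1$. So (5) holds in that case too.

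**Step II.** We compare the law of $\tau_{ij}$ with that of $\mu$. Let
$$W_{ij}=\prod_{t=i+2}^j\mu_t(a_t\mid s_t),$$
with an empty product equal to 1. This is a function of $\tau_{ij}$. For a fixed trajectory $z=(s_t,a_t)_{t\le H}$ and $i<j$,
$$\Pr(\tau_{ij}=z)=\Pr_\mu(z_{1:i}\mid s_{i+1})\ \Pr_\pi(z_{i+1:j},s_{j+1})\ \Pr_\mu(z_{j+1:H}\mid s_{j+1}).$$
In the middle factor, bound the conditional probabilities of $a_{i+2},\dots,a_j$ by 1. With $P_H\equiv1$, coverage gives
$$\Pr_\pi(z_{i+1:j},s_{j+1})\le C\,d^\mu_{i+1}(s_{i+1},a_{i+1})\prod_{t=i+1}^jP_t(s_{t+1}\mid s_t,a_t).$$
Since $\mu$ is Markov, it follows that $W_{ij}(z)\Pr(\tau_{ij}=z)\le C\Pr_\mu(z)$. For $i=j$, the same inequality follows from $d^\pi_{i+1}(s)\le Cd^\mu_{i+1}(s)$. Hence
$$\mathbb E\big[W_{ij}\,\Delta(\tau_{ij})^2\big]\le C\eta\qquad\text{for }(i,j)\in I.\tag{6}$$
If $k=1$, all the weights equal 1, and (5) and (6) prove the claim.

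**Step III.** For $k\ge2$, we remove the weights. Define
$$U=\frac1{k-1}\sum_{t=2}^H\frac1{\mu_t(a_t\mid s_t)}.$$
Coverage gives $\mathbb E_\pi[1/\mu_t(a_t\mid s_t)]\le C\sum_{s,a}d_t^\mu(s)\le AC$. Therefore $\mathbb EU\le2ACH/k$.

Each $1/W_{ij}$ is a product of at most $k-1$ terms of the sum defining $U$, and every term is at least 1. The AM–GM inequality thus gives $1/W_{ij}\le U^{k-1}$. By (5), Cauchy–Schwarz and (6),
$$\mathbb E\big[U^{1-k}\Delta(\tau)^2\big]\le4\kappa^2H^2C\eta.$$
Since $|\Delta|^k\le\Delta^2$, Hölder's inequality yields
$$\mathbb E|\Delta(\tau)|\le\big(\mathbb E[U^{1-k}|\Delta(\tau)|^k]\big)^{1/k}(\mathbb EU)^{1-1/k}\le(4\kappa^2H^2C\eta)^{1/k}\Big(\frac{2ACH}k\Big)^{1-1/k}.$$
The claim follows from $C\le2ACH/k$. ∎

## Appendix E. Proof of Lemma 3

Fix an ambiguous pair as in Definition 2, and set
$$d=\lfloor\log_2M\rfloor,\qquad B=\frac{\gamma C}\epsilon,\qquad \rho=\frac{8\epsilon}\gamma,\qquad n=\Big\lceil\frac k\Lambda\Big\rceil,\qquad q=\frac{24k\rho}{Cn},\qquad f=\frac1{24dk}.$$
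The assumptions give $\rho\le1/2$, $2\le\Lambda\le k$ and $1\le n\le k-1$. They also give $\rho/C=8/B$ and
$$q\le192\Lambda/B\le1,\qquad B^{n-1}\le e^k.\tag{7}$$
For the last inequality, either $\Lambda=k$ and $n=1$, or $\Lambda=\ln B$ and $(n-1)\Lambda<k$.

**Step I: the MDP.** There are $d$ disjoint components, each with two lanes labeled $+$ and $-$. An unknown vector $\theta\in\{+,-\}^d$ affects only the rewards. In component $i$, lane $\theta_i$ uses the words $(u,\bar u,w,v,\bar v)$ and the other lane uses the primed words. Thus $|\mathcal R|\le2^d\le M$. We describe a lane using the unprimed words.

An action *emits* a word if its reward is the first letter and it starts a forced path whose rewards are the remaining letters. At states where fewer than three actions are listed, the other actions duplicate a listed one and are never used by $\mu$.

After $|u|$ steps, a trajectory in a lane is at an integer *position*. Its state records only the component, lane, time and position. It then makes $k-1$ decisions between *advance*, which adds one to the position, and *wait*, which leaves it unchanged. The behavior policy advances with probability $q$. The first $k-2$ decisions receive the letters of $w$ as rewards, whichever actions are taken. The last decision emits $v$ if the resulting position is at least $k-1$, and emits $\bar v$ otherwise.

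There are three kinds of initial states.

* **Roots.** Each component has roots $y=0,\dots,n-1$, each of initial probability $\rho/(dn)$. For each lane, one action emits that lane's word $u$ and enters the lane at position $y$. The behavior policy takes each of these two actions with probability $1/C$. A third action receives the remaining probability and emits the fixed word $uw\bar v$.
* **Feeders.** Each lane has feeders $y=-k,\dots,2k-1$, each of initial probability $2f$. One action emits that lane's word $\bar u$ and enters the lane at position $y$. The other emits a fixed word $x^*$ that has the highest score among the eight corners. The behavior policy takes each with probability $1/2$.
* **A dummy state.** Roots have total probability $\rho$, and feeders have total probability $12dkf=1/2$. The rest goes to a state that emits $x^*$.

The dynamics and the behavior policy do not depend on $\theta$, so we take $|\mathcal P|=1$. The label may have any fixed law determined by the score, including the noiseless and Bernoulli laws.

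**Step II: an optimal policy is $C$-covered.** Let $\pi^*$ choose lane $\theta_i$ at the roots of component $i$, always advance, and emit $x^*$ at the feeders. From a root it earns $\sigma(uwv)$, while any other first action earns at most $\sigma(uwv)-\gamma$. From a feeder it earns the highest available score. So $\pi^*$ is optimal from every initial state.

Its occupancy ratio is $C$ at the roots and $2\le C$ at the feeders. Forced paths preserve these bounds. It remains to check the decisions inside a lane.

After $t\le k-2$ decisions, $\pi^*$ has mass $\rho/(dn)$ at each position $z\in\{t,\dots,t+n-1\}$ of lane $\theta_i$. Each of the positions $z-t,\dots,z$ has a feeder, which sends mass $f$ into the lane under $\mu$. These trajectories therefore put mass
$$\sum_{c=0}^tf\binom tcq^c(1-q)^{t-c}=f$$
at position $z$. The advance action there has $\mu$-occupancy at least $fq=\rho/(Cdn)$. Hence $\pi^*$ is $C$-covered.

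**Step III: informative trajectories are rare.** Call a trajectory *informative for $i$* if it starts at a root of component $i$, enters a lane, and finishes at a position of at least $k-1$. By (1), the score of every other trajectory does not depend on $\theta_i$.

An informative trajectory must advance at least $k-n$ times in $k-1$ decisions. By (7), its probability under $\mu$ is at most
$$\frac\rho d\cdot\frac2C\cdot2^{k-1}q^{k-n}\ \le\ \frac{2^k}d\cdot\frac8B\Big(\frac{192\Lambda}B\Big)^{k-n}\ \le\ \frac{B^{n-1}}d\Big(\frac{384\Lambda}B\Big)^k\ \le\ \frac1d\Big(\frac{1050\Lambda}B\Big)^k.$$

**Step IV: every learner fails.** Suppose that $N\le\frac d2(B/(1050\Lambda))^k$, and draw $\theta$ uniformly. For each $i$, with probability at least $1/2$ the data contain no trajectory informative for $i$. On that event, $\theta_i$ is uniform given the data.

Let $Z\in[0,1]$ be the probability that the learned policy fails to choose the correct lane, averaged over all roots. The previous paragraph gives $\mathbb EZ\ge1/4$, and hence $\Pr(Z>1/8)\ge1/7$. By Step II, $\mathrm{SubOpt}\ge\rho\gamma Z=8\epsilon Z$. For some $\theta$, therefore, $\mathrm{SubOpt}>\epsilon$ with probability at least $1/7>0.1$. ∎

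## Appendix F. Proof of Lemma 4

**Family (F1).** Let $k$ be the least integer for which $\sigma$ is a $k$-window sum modulo 2. Then $\sigma$ is $k$-additive with $\kappa=1$.

If $k\ge2$, Lemma 6 gives a rectangle of span $k$ whose four scores have an odd sum. Put $D(p)=\sigma(pwv)-\sigma(pw\bar v)$. Exactly one of $D(u)$ and $D(\bar u)$ is zero. After exchanging $u$ and $\bar u$ if necessary, the rectangle is masked. Fact 1 gives an ambiguous pair with gap 1, and Fact 2 shows that the width is $k$.

**Family (F2).** Let $k$ be the least integer for which $\varphi$ is a real $k$-window sum. Taking expectations shows that $\sigma$ is $k$-additive with $G$ the identity.

If $k\ge2$, Lemma 6 gives a rectangle of span $k$, made of point masses, for which $D(u)$ and $D(\bar u)$ are distinct elements of $\{-1,0,1\}$. If one of them is zero, we have a masked rectangle. Otherwise they have opposite signs. The continuous function $D$ then vanishes at some $\tilde u$ on the segment from $u$ to $\bar u$, and $(u,\tilde u,w,v,\bar v)$ is masked. In both cases the gap is 1, and Facts 1 and 2 apply.

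**Family (F3).** Suppose that $\sigma$ has no ambiguous pair of span $k\ge2$. We show that it is $(k-1)$-additive. Define
$$K_{ij}=\frac{\partial_i\partial_j\sigma}{\partial_i\sigma\ \partial_j\sigma}.$$
For each $c$ in the range of $\sigma$, there is a unique point $y(c)$ with all coordinates equal and $\sigma(y(c))=c$. It depends continuously on $c$. So $\psi(c)=K_{1H}(y(c))$ is continuous on the range.

Fix an interior point $x$ and indices with $j-i\ge k-1$. Put $c=\sigma(x)$. For small $t>0$, choose $a,b>0$ such that $\sigma(x+ae_i)=\sigma(x+be_j)=c+t$. Then $a=t/\partial_i\sigma(x)+o(t)$ and $b=t/\partial_j\sigma(x)+o(t)$. The mixed second difference equals $ab\,\partial_i\partial_j\sigma(x)+o(ab)$, so
$$\sigma(x+ae_i+be_j)=c+2t+K_{ij}(x)\,t^2+o(t^2).\tag{8}$$
These four points form a rectangle of span $k$ with $|u|=i$ and $\bar uw\bar v=x$.

Repeat the construction at the interior point $y(c)$ with coordinates $1$ and $H$. This gives a rectangle of the same lengths, and the two rectangles satisfy (1). Both of the remaining corners score more than $c+t$. If their scores differed, the rectangles would form an ambiguous pair in one of the two orders. So the scores agree for all small $t$, and (8) gives
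$$K_{ij}(x)=\psi(\sigma(x))\qquad\text{whenever }j-i\ge k-1.\tag{9}$$
By continuity, (9) holds on the whole cube.

Choose $G$ with $G'=\exp(-\int\psi)$, scaled so that $\min G'=1$. Then $G$ satisfies Definition 1 with $\kappa=\max G'$. For $F=G\circ\sigma$ and $j-i\ge k-1$,
$$\partial_i\partial_jF=G'(\sigma)\,\partial_i\sigma\,\partial_j\sigma\,\big(K_{ij}-\psi(\sigma)\big)=0.$$
The alternating sum of $F$ over a rectangle of span $k$ is a double integral of a linear combination of these derivatives, so it vanishes. By Lemma 6, $F$ is a $(k-1)$-window sum. ∎

Finally, consider the example after Theorem 3. Let $m$ be the mean of $x$ and $\sigma(x)=m-\lambda H^{-1}\sum_h(x_h-m)^2$. This rule is in (F3), and
$$K_{1H}(x)=\frac{2\lambda}{(1-2\lambda(x_1-m))(1-2\lambda(x_H-m))}.$$
For $H\ge3$, exchanging unequal $x_1$ and $x_2$ preserves $\sigma$ but changes $K_{1H}$. So (9) fails for $k=H$, and there is an ambiguous pair of span $H$.

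## Appendix G. Proof of Lemma 5

A constant rule has the required form, so assume that $\sigma$ is not constant. In a rectangle of span $H$, the words $u$ and $v$ are single letters. By symmetry, any two coordinates can play these roles.

**Step I: reduction to an increasing rule.** Fix $z,\bar z\in\mathcal X$ and let $D(y)=\sigma(y,z)-\sigma(y,\bar z)$ for $y\in\mathcal X^{H-1}$. If $D(y)=0$ and $y'$ differs from $y$ in one coordinate, then $D(y')=0$. Otherwise we would have a masked rectangle, which Fact 1 excludes. So $D$ vanishes everywhere or nowhere. By connectedness, its sign is constant.

Fix $y^0$ and put $\phi(z)=\sigma(y^0,z)$. Then $D(y)$ has the sign of $\phi(z)-\phi(\bar z)$ for every $y$. It follows that
$$\sigma(x)=\tilde\sigma(\phi(x_1),\dots,\phi(x_H)),$$
where $\tilde\sigma$ is symmetric and strictly increasing in each coordinate. Its domain is $J^H$, where $J=\phi(\mathcal X)$ is a nondegenerate compact interval.

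The function $\tilde\sigma$ is continuous, because a continuous surjection between compact metric spaces is a quotient map. An ambiguous pair for $\tilde\sigma$ lifts to one for $\sigma$. We may therefore assume that $\mathcal X=J$ and that $\sigma$ is strictly increasing in each coordinate.

**Step II: ties are preserved upward.** We claim that for $z<z'$,
$$\sigma(y,z)=\sigma(y',z)\quad\Longrightarrow\quad\sigma(y,z')=\sigma(y',z').\tag{10}$$

Suppose first that $y$ and $y'$ differ in exactly two coordinates. Choose $y''$ that differs from each of them in one coordinate. After permuting coordinates, the points
$$(y,z'),\quad(y,z),\quad(y'',z'),\quad(y'',z)$$
are the corners of a rectangle of span $H$, in the order of Definition 2. The same holds with $y'$ in place of $y$. These two rectangles satisfy (1), and their first corners both score more than $\sigma(y,z)$. Since there is no ambiguous pair, the first corners have equal scores.

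In general, we induct on the number of coordinates in which $y$ and $y'$ differ. If $y\ne y'$, strict monotonicity gives coordinates $a,b$ with $y_a<y'_a$ and $y_b>y'_b$. Consider replacing both $y_a$ and $y_b$ by their values in $y'$.

* If the resulting score at $z$ is at least $\sigma(y,z)$, set coordinate $b$ to $y'_b$. Then raise coordinate $a$ from $y_a$ toward $y'_a$ until the score equals $\sigma(y,z)$.
* Otherwise, set coordinate $a$ to $y'_a$. Then lower coordinate $b$ from $y_b$ toward $y'_b$ until the score equals $\sigma(y,z)$.

The intermediate value theorem provides the required point $\tilde y$. It differs from $y$ in two coordinates, and it differs from $y'$ in fewer coordinates than $y$ does. The two-coordinate case and the induction hypothesis prove (10).

**Step III: all comparisons are preserved.** Let $z<z'$ and $\sigma(y,z)>\sigma(y',z)$. Move from $y'$ toward the coordinatewise maximum of $y$ and $y'$. We reach a point $y''\ge y'$ with $y''\ne y'$ and $\sigma(y'',z)=\sigma(y,z)$. By (10),
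$$\sigma(y,z')=\sigma(y'',z')>\sigma(y',z').$$
Together with (10), this shows that the sign of $\sigma(y,z)-\sigma(y',z)$ does not depend on $z$. By symmetry, the same holds for every coordinate. Changing shared coordinates one at a time verifies the hypothesis of Lemma 7.

**Step IV: the representation.** Lemma 7 gives continuous functions $f_h$ such that $\sum_hf_h(x_h)$ orders points exactly as $\sigma$ does. By symmetry, each cyclic shift of $(f_1,\dots,f_H)$ has this property. So does the sum over all shifts, which is $\sum_hf(x_h)$ with $f=f_1+\dots+f_H$.

Hence $\sigma(x)=g(\sum_hf(x_h))$ for a strictly increasing $g$. Since $g$ maps an interval onto an interval, it is continuous. Composing $f$ with $\phi$ returns to the original alphabet. ∎

## Appendix H. Supporting Lemmas

**Lemma 6.** Let $F$ map $\mathcal X^H$ to an abelian group, and let $1\le k\le H$. The following are equivalent.

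(i) $F$ is a $k$-window sum.

(ii) $F(uwv)-F(uw\bar v)-F(\bar uwv)+F(\bar uw\bar v)=0$ for every rectangle of span $k+1$. This condition is vacuous for $k=H$.

(iii) For all $x\in\mathcal X^H$, $\alpha_i\in\mathcal X^i$ and $\omega_j\in\mathcal X^{H-j}$, the words $z_{ij}=\alpha_i\,x_{i+1:j}\,\omega_j$ satisfy
$$F(x)=\sum_{i=0}^{H-k}F(z_{i,i+k})-\sum_{i=1}^{H-k}F(z_{i,i+k-1}).$$

*Proof.* If $|w|=k-1$, no window of length $k$ meets both $u$ and $v$. Thus (i) implies (ii).

For $1\le i\le H-k$, apply (ii) with
$$u=x_{1:i},\quad \bar u=\alpha_i,\quad w=x_{i+1:i+k-1},\quad v=x_{i+k}\,\omega_{i+k},\quad \bar v=\omega_{i+k-1}.$$
This gives $F(z_{0,i+k})-F(z_{0,i+k-1})=F(z_{i,i+k})-F(z_{i,i+k-1})$. Summing over $i$ proves (iii), since $z_{0,H}=x$.

Finally, fix the words $\alpha_i$ and $\omega_j$ independently of $x$. Each term in (iii) then depends on at most $k$ consecutive letters of $x$, which proves (i). ∎

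**Lemma 7 (Debreu [12], special case).** Let $H\ge3$, let $J$ be a nondegenerate interval, and let $\sigma:J^H\to\mathbb R$ be continuous and strictly increasing in each coordinate. Suppose that whenever $x$ and $x'$ agree on a set of coordinates, the sign of $\sigma(x)-\sigma(x')$ does not depend on their common values there. Then there are continuous $f_h:J\to\mathbb R$ such that
$$\sigma(x)\ge\sigma(x')\iff\sum_hf_h(x_h)\ge\sum_hf_h(x'_h).$$

**Proof of Lemma 1.** One sample contributes
$$X=\Delta_{r'}^2+2\Delta_{r'}\cdot\big(\sigma(r(\tau))-Y\big)$$
to $L(r')-L(r)$. Hoeffding's lemma gives $\mathbb E[e^{-X}\mid\tau]\le e^{-\Delta_{r'}^2/2}\le1-\Delta_{r'}^2/3$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$L(r')-L(r)\ge\tfrac N3\,\mathbb E_\mu\Delta_{r'}^2-\beta\qquad\text{for all }r'\in\mathcal R.$$
This implies both claims about $\widehat{\mathcal R}$.

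For distributions $p$ and $p'$, we have $\sum_s\sqrt{p(s)p'(s)}\le1-\mathrm{TV}(p,p')^2/2$. Hence
$$\mathbb E\,e^{-(\ell_h(P')-\ell_h(P))/2}\le\exp\big(-\tfrac N2\,\mathbb E_\mu\mathrm{TV}(P_h,P'_h)^2\big).$$
Markov's inequality and a union bound over at most $HM$ pairs show that, with probability at least $1-\delta/2$,
$$\ell_h(P')-\ell_h(P)\ge N\,\mathbb E_\mu\mathrm{TV}(P_h,P'_h)^2-2\beta\qquad\text{for all }h\text{ and }P'\in\mathcal P.$$
This implies both claims about $\widehat{\mathcal P}$. ∎
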